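# Exact Risk of Maximum Margin Deep Diagonal Networks through Stochastic Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers that fit noisy labels perfectly can still approach the Bayes risk. For sparse linear models this is known for the maximum $\ell_1$-margin classifier, which is the maximum margin diagonal linear network of depth two. A network of depth $L\ge3$ maximizes the $\ell_p$-margin with $p=2/L<1$, a non-convex problem that existing analyses do not cover. In this work we determine the limiting risk of this classifier for every $p\in(0,1)$, with isotropic Gaussian features whose dimension is much larger than the sample size. Its angle to the ground truth converges to a constant, given by the unique solution of a stochastic control problem. This constant is positive whenever the labels are noisy, so benign overfitting fails from depth three on. If labels are flipped with probability $\eta\le1/4$, the limiting excess risk is $\sqrt{1-p}\,\eta^{1/3}$ up to absolute constants. A small amount of label noise therefore causes a much larger test error, at every depth beyond two.

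## 1 Introduction

Overparametrized models are often trained until they fit every label, including the wrong ones. Bartlett et al. [1] showed that this can be asymptotically harmless in linear regression, a phenomenon known as benign overfitting. Mallinar et al. [2] distinguished it from tempered overfitting, where the limiting risk lies strictly between the optimal risk and that of a trivial predictor. Which of the two occurs depends on the interpolator that is selected.

For homogeneous classifiers, the selection is governed by the margin. Wei et al. [3] showed that minimizers of the logistic loss with vanishing weight decay attain the maximum normalized margin. Lyu and Li [4] showed that gradient descent approaches stationary points of the same problem. Diagonal linear networks are the simplest architecture in which this problem changes with depth. As observed by Gunasekar et al. [5], depth $L$ leads to the margin normalized by the $\ell_{2/L}$ quasi-norm, so deeper networks prefer sparser predictors.

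Much is known when the normalization is a norm. In regression, Wang et al. [6] proved that minimum $\ell_1$-norm interpolation is consistent for sparse signals, and recent works treat $\ell_q$-norms with $q>1$ [7] and general norms [8]. Chatterji and Long [9] showed that deep fully connected linear networks can overfit benignly when shallow ones do. For non-convex $\ell_p$ penalties, Zheng et al. [10] studied global minimizers of penalized least squares, using the non-rigorous replica method.

Does the maximum margin classifier still overfit benignly when the depth exceeds two, and if not, what is its risk? To our knowledge both questions were open. We answer them in the Gaussian model in which the depth two case was settled.

### 1.1 Related Work

The following works on maximum $\ell_p$-margin classification with $n$ samples in dimension $d$ are the closest to ours.

- Donhauser et al. [11] proved that, for $p\in(1,2)$ and suitable $d\gg n$, the excess risk under label noise vanishes at a polynomial rate.
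- Stojanovic et al. [12] settled $p=1$. The excess risk vanishes at the rate $1/\sqrt{\log(d/n)}$.
- Chinot et al. [13] bounded the risk for $p=1$ under adversarial label corruptions. Their upper bound involves the cube root of the corrupted fraction. By [12], no such term remains in the limit for random noise.
- Liang and Sur [14] found the exact limiting risk for $p=1$ when $d$ is proportional to $n$.

In all of these works the margin is maximized by a convex program, and the sharp results use the convex Gaussian min-max theorem.

Our proof takes a different route, with several ingredients that have precedents. Truncation under a quasi-norm constraint is classical [15]. Balda et al. [16] combine it with discretization to compress effectively sparse classifiers into a finite class, and we use a blockwise form of this compression. Nested entropy constraints on empirical measures appear in the work of Bolthausen and Kistler [17] on the generalized random energy model. Stochastic control has been used for spin glasses [18] and for efficiently computable projections of Gaussian data [19]. Our stagewise selection of features follows the encoder of sparse regression codes [20].

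### 1.2 Our Contributions

- We prove that, for every $p\in(0,1)$, the angle between the maximum $\ell_p$-margin classifier and the ground truth converges to a constant in $(0,\pi/2)$. We characterize this constant, and the value of the margin, by a variational formula (Theorem 1).
- For label flips of rate $\eta$, we prove matching upper and lower bounds of order $\sqrt{1-p}\,\eta^{1/3}$ on the limiting excess risk (Theorem 2).
- We show that, as the depth grows, the formula reduces to one-dimensional probit regression (Theorem 3).

These results are asymptotic and concern classifiers whose margin is globally optimal up to a factor $1-o(1)$. We make no claim about other stationary points, at which gradient descent may stop.

### 1.3 Notation

We write $\|v\|_p^p=\sum_j|v_j|^p$ and $x_+=\max(x,0)$. For $\rho\in\mathbb R^n$ we set $|\rho|_n=\|\rho\|_2/\sqrt n$. Inequalities and positive parts of vectors are entry-wise. For a random variable $X$, we let $\|X\|=(\mathbb EX^2)^{1/2}$. The standard normal distribution function is $\Phi$, and $H(\cdot|\cdot)$ is relative entropy. The symbols $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants. Throughout,
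$$p\in(0,1),\qquad r=2-p,\qquad \gamma=\sqrt{2\log(d/n)/n},\qquad Q(v)=\gamma^r\|v\|_p^p .$$
Note that $Q$ is subadditive.

## 2 Problem Setup

Let $x\sim\mathcal N(0,I_d)$, and let $w^*$ be a unit vector with support $S$ of size $s$. The label $y\in\{\pm1\}$ depends on $x$ only through $\langle w^*,x\rangle$, by a fixed conditional law. We set $Z=y\langle w^*,x\rangle$ and assume
$$\mathbb P(Z<0)>0,\qquad \mathbb EZ>0 .$$
That is, the labels are noisy but informative. We observe $n$ independent samples $(x_i,y_i)$ and let $n\to\infty$ with
$$d/n\to\infty,\qquad \log d=o(n),\qquad s=o\big(n/\log(d/n)\big).\tag{1}$$
Then $\gamma\to0$, $\gamma^{-2}=o(n)$, and $Q(w^*)\le(s\gamma^2)^{r/2}\to0$.

Our main example is *label flips*, where $y=-\mathrm{sign}\langle w^*,x\rangle$ with probability $\eta\in(0,1/2)$, independently of $x$. In that case the risk of $w$ is
$$\mathbb P\big(y\langle w,x\rangle\le0\big)=\eta+(1-2\eta)\,\angle(w,w^*)/\pi .\tag{2}$$

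A diagonal linear network of depth $L$ computes $\langle w,x\rangle$, where $w$ is the entry-wise product of $L$ weight vectors. By the AM-GM inequality, the smallest sum of squared weights that represents $w$ is $L\|w\|_{2/L}^{2/L}$. Maximizing the normalized margin of the network thus amounts to maximizing
$$\Gamma(w)=\min_i y_i\langle w,x_i\rangle/\|w\|_p$$
with $p=2/L$. The maximum is attained, and it is almost surely positive when $d\ge n$.

**Definition 1 (Asymptotically maximum margin).** A sequence of estimators $\hat w$ has asymptotically maximum margin if $\Gamma(\hat w)/\max_{w\ne0}\Gamma(w)\to1$ in probability.

To describe the limit, let $(B_t)_{t\in[0,1]}$ be a Brownian motion independent of $Z$. Let $\mathcal F_t$ be generated by $Z$ and $(B_u)_{u\le t}$.

**Definition 2 (Control cost).** A control is an element $a$ of $L^r([0,1];L^2(\mathcal F_1))$ such that $a_t$ is $\mathcal F_t$-measurable for almost every $t$. Its norm and its deficit at $(b,\kappa)\in\mathbb R^2$ are
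$$\|a\|_{(r)}=\Big(\int_0^1\|a_t\|^r dt\Big)^{1/r},\qquad D_{b,\kappa}(a)=\Big\|\Big(\kappa-bZ-B_1-\int_0^1a_t\,dt\Big)_+\Big\| .$$
The control is feasible if its deficit is zero. The control cost $\psi(b,\kappa)$ is the infimum of $\|a\|_{(r)}$ over feasible controls.

To interpret this, scale a classifier so that its component orthogonal to $w^*$ has unit length. A training point starts with margin $bZ$. Adding irrelevant features produces a Gaussian fluctuation $B$, together with a drift $a$, because the features are selected using the data. Every point has to end with margin at least $\kappa$.

The next lemma converts relative entropy into controls. Let $\pi_j$ be the joint law of $Z$ and $j$ independent standard Gaussians.

**Lemma 1.** *Let $\mu$ be the law of a vector $(Z,Y_1,\dots,Y_K)$ and $\mu_j$ the law of $(Z,Y_1,\dots,Y_j)$. Assume $\mu_0=\pi_0$ and $H(\mu|\pi_K)<\infty$, and set $I_j=2H(\mu_j|\pi_j)-2H(\mu_{j-1}|\pi_{j-1})$. Let $\lambda_1\ge\dots\ge\lambda_K\ge0$ with $\sum_j\lambda_j^2\le1$. Let $0\le J\le K$ and $h\in(0,1)$ satisfy $\lambda_j^2\le h$ for all $j>J$. Then there is a control $a$ with $\|a\|_{(r)}\le R:=(\sum_j\lambda_j^pI_j^{r/2})^{1/r}$ and*
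$$D_{b,\kappa}(a)\le\Big\|\Big(\kappa-bZ-\sum_j\lambda_jY_j\Big)_+\Big\|+\Big(1-\sum_j\lambda_j^2\Big)^{1/2}+\Big(\sum_{j\le J}I_j\Big)^{1/2}+h^{1-1/r}R .$$

Although $Q$ is not convex, the control problem is, because $r>1$. This gives uniqueness of the solution.

**Lemma 2.** *The control cost has the following properties.*

1. *If $D_{b,\kappa}(a^m)\to0$, then $\psi(b,\kappa)\le\liminf_m\|a^m\|_{(r)}$. The infimum defining $\psi$ is attained.*
2. *The function $\psi$ is convex, and*
$$\mathbb E(\kappa-bZ-B_1)_+^2\le\psi(b,\kappa)^2\le-2\,\mathbb E\log\Phi(bZ-\kappa).\tag{3}$$
3. *The problem*
$$V_*=\min_{b\in\mathbb R,\ \kappa>0}\ \psi(b,\kappa)^r/\kappa^p\tag{4}$$
*has a unique minimizer $(b_*,\kappa_*)$. Moreover, $V_*>0$ and $b_*>0$.*

The proofs of all statements are in Appendix A.

## 3 Main Results

We first show that (4) is the limit of the maximum margin problem. We then study how its solution depends on the noise and the depth.

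### 3.1 The Limiting Risk

Let $z_i=y_i\langle w^*,x_i\rangle$, and let $P$ be the projection onto the orthogonal complement of $w^*$. Let $G$ be the $n\times d$ matrix with rows $y_iPx_i+\xi_iw^*$, where the $\xi_i$ are auxiliary independent standard Gaussians. The vector $Px_i$ is symmetric and independent of $(z_i,y_i)$. Hence $G$ has independent standard Gaussian entries and is independent of $z$. The vector of training margins of $w$ is
$$\langle w,w^*\rangle z+G\,Pw .\tag{5}$$

We need two properties of $G$. The second is a form of the $\ell_p$ quotient property of Saab and Yılmaz [21].

**Lemma 3.** *With probability tending to one, both of the following hold.*

1. *$|Gv|_n\le3(\|v\|_2+\gamma\|v\|_1)$ for all $v\in\mathbb R^d$.*
2. *For every $\rho\in\mathbb R^n$ there is $u$ supported outside $S$ with $Gu=\rho$ and $Q(u)\le(16/p)|\rho|_n^p$.*

We start by turning controls into classifiers. Call a control *elementary* if, for some $K$, it equals $\phi_j(Z,W_1,\dots,W_{j-1})$ on $((j-1)/K,j/K]$, where $W_j=\sqrt K(B_{j/K}-B_{(j-1)/K})$ and $\alpha_j:=\|\phi_j\|>0$. Algorithm 1 imitates such a control on the sample. It uses $z$, so it is a proof device rather than an estimator.

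> **Algorithm 1: SelectFeatures**
>
> **Require:** an elementary control $(\phi_1,\dots,\phi_K)$.
>
> Form disjoint groups of $\lceil d/n\rceil$ columns of $G$ outside $S$. For $j=1,\dots,K$:
>
> 1. Set $f^j_i=\phi_j(z_i,W^1_i,\dots,W_i^{j-1})$ and $e^j=f^j/\|f^j\|_2$ (any unit vector if $f^j=0$).
> 2. Take $T_j=\lceil\alpha_j^2/(K\gamma^2)\rceil$ unused groups. From each, select the column with the largest inner product with $e^j$.
> 3. Let $v^j$ equal $(KT_j)^{-1/2}$ on the selected coordinates and zero elsewhere.
> 4. Obtain $W^j\in\mathbb R^n$ from $\sqrt K\,Gv^j$ by replacing its component along $e^j$ with a fresh standard Gaussian.
>
> **Return:** $v=\sum_jv^j$.

The output has a small deficit on the sample, which Lemma 3 repairs at small cost. This gives one half of the formula.

**Lemma 4.** *For every $\epsilon>0$, with probability tending to one there is $w$ with $\min_iy_i\langle w,x_i\rangle\ge1$ and $Q(w)\le V_*+\epsilon$.*

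For the other half we must extract a control from an arbitrary classifier. We first compress the classifier. Fix an integer $m\ge2$, and put $K=m^2$ and $\ell=\lceil1/(m\gamma^2)\rceil$. For each set $T$ of $\ell$ coordinates, fix a $1/m$-net of the unit sphere of $\mathbb R^T$ with at most $(3m)^\ell$ points. A *codeword of length $j$* is a tuple $(u^1,\dots,u^j)$ of net points that belong to $j$ disjoint sets.

**Lemma 5.** *For every $M>0$ there is a sequence $\epsilon_m\to0$ with the following property. For each $m$ and all large $n$, every $v$ with $\|v\|_2\le1$ and $Q(v)\le M$ can be written as $v=\sum_{j\le K}\sigma_ju^j+e$, where $(u^1,\dots,u^K)$ is a codeword, $\sigma_1\ge\dots\ge\sigma_K\ge0$, and*
$$\|e\|_2+\gamma\|e\|_1\le\epsilon_m,\qquad 0\le\|v\|_2^2-\sum_j\sigma_j^2\le\epsilon_m,\qquad m^{-r/2}\sum_j\sigma_j^p\le Q(v)+m^{-r/2}.$$

Each additional block multiplies the number of codewords by at most $e^{n/(2m)+o(n)}$. Counting every prefix separately gives one entropy constraint per block, and this is what makes the result exact.

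**Lemma 6.** *Let $\mathcal K_j=\{\nu:2H(\nu|\pi_j)\le j/m\}$. Let $\Delta_{n,m}$ be the largest Prokhorov distance from $\mathcal K_j$ of the empirical law of the rows of $(z,Gu^1,\dots,Gu^j)$, over $0\le j\le K$ and all codewords of length $j$. For each $m$, we have $\Delta_{n,m}\to0$ in probability.*

Together with Lemma 1, these constraints produce the required control. We arrive at our main result.

**Theorem 1.** *Assume (1), fix $p\in(0,1)$, and let $\hat w$ have asymptotically maximum margin. Then, in probability,*
$$\angle(\hat w,w^*)\to\theta_*:=\operatorname{arccot}b_*\in(0,\pi/2),\qquad \gamma^{-r/p}\,\Gamma(\hat w)\to V_*^{-1/p}.$$

The limit depends only on $p$ and on the law of $Z$. In particular, no growth rate of $d$ allowed by (1) restores consistency, even if $w^*$ has a single non-zero entry. Under label flips, (2) shows that the risk converges to a value strictly between $\eta$ and $1/2$.

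### 3.2 Dependence on Noise and Depth

The variational formula determines the order of the excess risk in both parameters at once.

**Theorem 2.** *Under label flips, for all $p\in(0,1)$ and $\eta\in(0,1/4]$,*
$$c\sqrt{1-p}\;\eta^{1/3}\le\theta_*\le C\sqrt{1-p}\;\eta^{1/3}.$$
*In particular, at every depth $L\ge3$ the limiting excess risk lies between $c\eta^{1/3}$ and $C\eta^{1/3}$, with constants independent of $L$.*

Thus the ratio of the limiting risk to the Bayes risk grows like $\eta^{-2/3}$ as $\eta\to0$. At depth two this ratio is one [12], which agrees with the factor $\sqrt{1-p}$.

The exponent comes from a trade-off in $\psi^2$. Correcting the flipped labels costs about $\eta b^2$, while correcting the clean points near the decision boundary costs about $1/b$. The two terms balance at $b\asymp\eta^{-1/3}$.

For large depth, the control problem has an explicit limit.

**Theorem 3.** *As $p\to0$, the coefficient $b_*$ converges to the unique maximizer of $b\mapsto\mathbb E\log\Phi(bZ)$.*

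In this limit, the irrelevant features act on a test point as the Gaussian noise of the probit model that best explains the labels.

## References

[1] P. Bartlett, P. Long, G. Lugosi, A. Tsigler. Benign overfitting in linear regression. *PNAS*, 2020.

[2] N. Mallinar, J. Simon, A. Abedsoltan, P. Pandit, M. Belkin, P. Nakkiran. Benign, tempered, or catastrophic: a taxonomy of overfitting. *NeurIPS*, 2022.

[3] C. Wei, J. Lee, Q. Liu, T. Ma. Regularization matters: generalization and optimization of neural nets v.s. their induced kernel. *NeurIPS*, 2019.

[4] K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020.

[5] S. Gunasekar, J. Lee, D. Soudry, N. Srebro. Implicit bias of gradient descent on linear convolutional networks. *NeurIPS*, 2018.

[6] G. Wang, K. Donhauser, F. Yang. Tight bounds for minimum $\ell_1$-norm interpolation of noisy data. *AISTATS*, 2022.

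[7] R. Adamczak, G. Lecué, Z. Shang, M. Strzelecka. Benign overfitting property of the minimum $\ell_q$-norm interpolant estimator in regression problem via feature space decomposition. arXiv:2610.24350, 2026.

[8] D. Barzilai, O. Shamir. Benign overfitting for general norms and distributions. arXiv:2609.33675, 2026.

[9] N. Chatterji, P. Long. Deep linear networks can benignly overfit when shallow ones do. arXiv:2209.09315, 2022.

[10] L. Zheng, A. Maleki, H. Weng, X. Wang, T. Long. Does $\ell_p$-minimization outperform $\ell_1$-minimization? *IEEE Trans. Inf. Theory*, 2017.

[11] K. Donhauser, N. Ruggeri, S. Stojanovic, F. Yang. Fast rates for noisy interpolation require rethinking the effects of inductive bias. *ICML*, 2022.

[12] S. Stojanovic, K. Donhauser, F. Yang. Tight bounds for maximum $\ell_1$-margin classifiers. *ALT*, 2024.

[13] G. Chinot, F. Kuchelmeister, M. Löffler, S. van de Geer. AdaBoost and robust one-bit compressed sensing. *Math. Stat. Learn.*, 2022.

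[14] T. Liang, P. Sur. A precise high-dimensional asymptotic theory for boosting and minimum-$\ell_1$-norm interpolated classifiers. *Ann. Statist.*, 2022.

[15] S. Foucart, H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[16] E. R. Balda, A. Behboodi, N. Koep, R. Mathar. Adversarial risk bounds for neural networks through sparsity based compression. arXiv:1906.00698, 2019.

[17] E. Bolthausen, N. Kistler. A quenched large deviation principle and a Parisi formula for a perceptron version of the GREM. In *Probability in Complex Physical Systems*, Springer, 2012.

[18] A. Auffinger, W.-K. Chen. The Parisi formula has a unique minimizer. *Comm. Math. Phys.*, 2015.

[19] A. Montanari, K. Zhou. Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time? Preprint, 2024.

[20] R. Venkataramanan, T. Sarkar, S. Tatikonda. Lossy compression via sparse linear regression: computationally efficient encoding and decoding. *IEEE Trans. Inf. Theory*, 2014.

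[21] R. Saab, Ö. Yılmaz. Sparse recovery by non-convex optimization: instance optimality. *Appl. Comput. Harmon. Anal.*, 2010.

[22] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.

[23] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. *J. ACM*, 1989.

[24] A. Dembo, O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, 1998.

[25] J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.*, 2013.

## A Deferred Proofs

We use the following published results.

- **(F1)** [22] If $\nu$ is a law on $\mathbb R$ with quantile function $F^{-1}$ and $W\sim\mathcal N(0,1)$, then $\mathbb E(F^{-1}(\Phi(W))-W)^2\le2H(\nu|\mathcal N(0,1))$.
- **(F2)** [15] An $n\times k$ standard Gaussian matrix has operator norm above $\sqrt n+\sqrt k+t$ with probability at most $e^{-t^2/2}$.
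- **(F3)** [23] Draw $M\ge\max(n+1,8/q)$ independent points from a law on $\mathbb R^n$. The probability that some halfspace of measure at least $q$ contains none of them is at most $2(2eM/(n+1))^{n+1}2^{-qM/2}$.
- **(F4)** (Sanov's theorem [24]) The sublevel sets of $H(\cdot|\pi)$ are weakly compact. The empirical law of $n$ independent samples from $\pi$ lies in a fixed weakly closed set $\mathcal C$ with probability $P_n$ satisfying $\limsup n^{-1}\log P_n\le-\inf_{\mathcal C}H(\cdot|\pi)$.
- **(F5)** [25] If $a$ is adapted, the relative entropy of the law of $B+\int_0^\cdot a_t\,dt$ with respect to Wiener measure is at most $\frac12\mathbb E\int_0^1a_t^2dt$.

We also use that $L^r([0,1];L^2)$ is reflexive and strictly convex for $1<r<\infty$. The controls form a closed subspace of it. We write $\int a$ for $\int_0^1a_t\,dt$, and note that $\|\int a\|\le\|a\|_{(r)}$.

**Proof (of Lemma 1).** Indices with $\lambda_j=0$ come last and can be discarded. Put $t_j=\sum_{i\le j}\lambda_i^2$ and $W_j=(B_{t_j}-B_{t_{j-1}})/\lambda_j$.

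Construct $Y_j$ recursively, by evaluating at $\Phi(W_j)$ its conditional quantile function under $\mu$ given $(Z,Y_1,\dots,Y_{j-1})$. Since $W_j$ is independent of $\mathcal F_{t_{j-1}}$, the resulting vector has law $\mu$. The variable $U_j=Y_j-W_j$ is $\mathcal F_{t_j}$-measurable. By (F1) and the chain rule for relative entropy, $\|U_j\|^2\le I_j$.

Let $\tilde a_t=U_j/\lambda_j$ for $t\in(t_{j-1},t_j]$ and $j>J$, and let $\tilde a_t=0$ for all other $t\in\mathbb R$. Then
$$\|\tilde a\|_{(r)}^r=\sum_{j>J}\lambda_j^{2-r}\|U_j\|^r\le R^r .$$
These intervals have length at most $h$. Hence the delayed process $a_t=\tilde a_{t-h}$ is a control, of norm at most $R$. Moreover,
$$B_1+\int a-\sum_j\lambda_jY_j=(B_1-B_{t_K})-\sum_{j\le J}\lambda_jU_j-\int_{1-h}^1\tilde a_t\,dt .$$
The first term on the right has norm $\sqrt{1-t_K}$. The second has norm at most $(\sum_{j\le J}I_j)^{1/2}$ by Cauchy-Schwarz. The third has norm at most $h^{1-1/r}R$ by Hölder's inequality. ∎

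**Proof (of Lemma 2).** *Part 1.* If the lower limit is finite, a subsequence realizing it converges weakly to a control $a$. The norm and the deficit are convex and continuous, hence weakly lower semicontinuous. So $a$ is feasible and its norm is at most the lower limit. Applying this to a minimizing sequence gives attainment whenever $\psi$ is finite, and finiteness follows from Part 2.

*Part 2.* The feasibility constraint is linear in $(b,\kappa,a)$, so $\psi$ is convex. A feasible control satisfies $|\int a|\ge(\kappa-bZ-B_1)_+$, which gives the lower bound.

For the upper bound, given $Z$, let $Y_1,\dots,Y_K$ be independent standard Gaussians conditioned on $bZ+K^{-1/2}\sum_jY_j\ge\kappa$. Then $\sum_jI_j=-2\mathbb E\log\Phi(bZ-\kappa)<\infty$. Apply Lemma 1 with $\lambda_j=K^{-1/2}$, $J=0$ and $h=1/K$. Hölder's inequality gives $R^2\le\sum_jI_j$, and the deficit is at most $h^{1-1/r}R$. Let $K\to\infty$ and use Part 1.

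*Part 3.* The map $(b,\kappa,\sigma)\mapsto\|(\kappa-bZ-\sigma B_1)_+\|$ is continuous and positively homogeneous. Since $Z$ takes both signs, it is positive on $\{\kappa,\sigma\ge0\}$ away from the origin. By (3) there is $c_Z>0$, depending only on the law of $Z$, such that
$$\psi(b,\kappa)\ge c_Z(1+|b|+\kappa)\qquad\text{for }\kappa\ge0.\tag{6}$$
Being finite and convex, $\psi$ is continuous. As $p/r<1$, (6) shows that the minimum in (4) exists and is positive.

The minimizers are the zeros of the non-negative convex function $\psi(b,\kappa)-V_*^{1/r}\kappa^{p/r}$, so they form a convex set. By strict concavity of $\kappa^{p/r}$, they share one value $\kappa_*$.

Suppose that $b_0\neq b_1$ are both optimal, and let $\bar b$ be their midpoint. Optimal controls at $b_0$ and $b_1$ both have norm $\psi(\bar b,\kappa_*)$, and their average is feasible at $\bar b$. By strict convexity they are the same control $a\neq0$. With $\delta=|b_1-b_0|/2$, it follows that
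$$\bar bZ+B_1+\int a\ge\kappa_*+\delta|Z| .$$
Thus $a'_t=\mathrm{sign}(a_t)(|a_t|-\delta|Z|)_+$ is feasible at $(\bar b,\kappa_*)$. Since $Z\ne0$ almost surely, its norm is strictly smaller than that of $a$, a contradiction.

It remains to show $b_*>0$. Let $a$ be optimal at $(0,\kappa_*)$. Replacing $a_t$ by $\mathbb E[(a_t)_+\mid B]$ preserves adaptedness and feasibility, and does not increase the norm. We may therefore assume that $a$ is non-negative and independent of $Z$. The control $a_t-bZ$ is feasible at $(b,\kappa_*)$, and
$$\|a_t-bZ\|^2=\|a_t\|^2-2b\,\mathbb EZ\,\mathbb Ea_t+b^2 .$$
Since $r>1$, dominated convergence shows that the derivative of $\|a-bZ\|_{(r)}^r$ at $b=0$ is
$$-r\,\mathbb EZ\int_{\{t:\,\|a_t\|>0\}}\|a_t\|^{r-2}\,\mathbb Ea_t\,dt<0 .$$
Hence $\psi(b,\kappa_*)<\psi(0,\kappa_*)$ for small $b>0$, and convexity gives $b_*>0$. ∎

**Proof (of Lemma 3).** Write $\Lambda=\log(d/n)$. For $k=o(n)$ we have
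$$\log\binom dk\le k\Lambda+k\log(en/k)=k\Lambda+o(n).\tag{7}$$

*Part 1.* Take $k=\lceil\gamma^{-2}\rceil$, so that $k\Lambda=n/2+o(n)$. By (F2) with $t=1.5\sqrt n$ and a union bound, with probability tending to one, $|Gu|_n\le3\|u\|_2$ for all $k$-sparse $u$. Split $v$ into blocks $v^1,v^2,\dots$ of $k$ coordinates, in decreasing order of magnitude. Then $\|v^j\|_2\le\|v^{j-1}\|_1/\sqrt k$ for $j\ge2$. Summing over the blocks gives the claim.

*Part 2.* For a unit vector $e$ and large $n$, the halfspace $\{g:\langle g,e\rangle\ge\sqrt\Lambda\}$ has Gaussian measure at least $q=e^{-2\Lambda/3}$. Apply (F3) to the $M\ge d/2$ columns outside $S$. Since $qM\ge ne^{\Lambda/3}/2\gg n\Lambda$, with probability tending to one all these halfspaces contain such a column. Since $\log d=o(n)$, we may also assume that every column $g$ has $|g|_n^2\le2$.

For any $\rho$ there is then a column $g$ outside $S$ with $\langle g,\rho\rangle/n\ge\gamma|\rho|_n/2$. The vector $\rho'=\rho-(\gamma/4)|\rho|_n\,g$ satisfies
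$$|\rho'|_n^2\le(1-\gamma^2/8)|\rho|_n^2 .$$
Iterate this step and add up the coefficients. The series converges to a vector $u$ with $Gu=\rho$ and
$$Q(u)\le\frac{\gamma^r(\gamma/4)^p|\rho|_n^p}{1-(1-\gamma^2/8)^{p/2}}\le\frac{16}p|\rho|_n^p .\qquad∎$$

**Proof (of Lemma 4).** We first check that elementary controls are dense. For $K$ a power of two, average a control over each of the $K$ time intervals, delay it by $1/K$, and condition it on $(Z,W_1,\dots,W_K)$. Each of these operations is a contraction of $L^r([0,1];L^2)$ that converges strongly to the identity as $K\to\infty$. By adaptedness, the value on the $j$-th interval depends only on $(Z,W_1,\dots,W_{j-1})$. Adding a small constant where necessary makes all $\alpha_j$ positive.

Fix $\delta>0$, and let $a$ be an elementary control within distance $\delta$ of an optimal control at $(b_*,\kappa_*)$. Then $D_{b_*,\kappa_*}(a)\le\delta$. Run Algorithm 1. It needs $O(\gamma^{-2})=o(n)$ groups, and at least $n/2$ are available.

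Given the earlier stages, the selection at stage $j$ depends only on the components of unused columns along $e^j$. Their orthogonal components remain standard Gaussian. Hence $W^j\sim\mathcal N(0,I_n)$ independently of the past, and the rows $(z_i,W_i^1,\dots,W_i^K)$ are independent with law $\pi_K$. In particular, $|f^j|_n\to\alpha_j$ in probability.

Each selected inner product is a maximum of $\lceil d/n\rceil$ independent standard Gaussians. It has mean $(1+o(1))\gamma\sqrt n\to\infty$ and variance at most one. Therefore
$$\langle Gv^j,e^j\rangle=(1+o_{\mathbb P}(1))\sqrt{T_j/K}\,\gamma\sqrt n=(1+o_{\mathbb P}(1))\,\alpha_j\sqrt n/K .$$
Since $\sqrt n\,e^j=f^j/|f^j|_n$, we obtain
$$\big|Gv^j-W^j/\sqrt K-f^j/K\big|_n\to0$$
in probability. Also $Q(v^j)=(\gamma^2T_j)^{r/2}K^{-p/2}\to\alpha_j^r/K$, so $Q(v)\to\|a\|_{(r)}^r$.

By the law of large numbers, $\rho=(\kappa_*-b_*z-Gv)_+$ satisfies $|\rho|_n\to D_{b_*,\kappa_*}(a)\le\delta$ in probability. Take $u$ from Lemma 3(2), and set $w=(b_*w^*+v+u)/\kappa_*$. Since $v+u$ is supported outside $S$, (5) shows that all margins of $w$ are at least one. Finally,
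$$Q(w)\le\kappa_*^{-p}\big[(\psi(b_*,\kappa_*)+\delta)^r+(16/p)\delta^p\big]+o_{\mathbb P}(1).$$
Choosing $\delta$ small proves the lemma. ∎

**Proof (of Lemma 5).** Take $n$ so large that $m\gamma^2\le1$ and $K\ell\le d$. Then $m\le\gamma^2K\ell\le2m$. Let $v^1,\dots,v^K$ be the first $K$ blocks of $\ell$ coordinates of $v$, in decreasing order of magnitude, and let $v'$ be the remainder. Set $\sigma_j=\|v^j\|_2$, and choose a net point $u^j$ on the $j$-th block with $\|v^j-\sigma_ju^j\|_2\le\sigma_j/m$.

The rounding error $e'=\sum_j(v^j-\sigma_ju^j)$ is $K\ell$-sparse and has $\|e'\|_2\le1/m$. So $\gamma\|e'\|_1\le\sqrt{2/m}$.

The remainder satisfies $\|v'\|_\infty^p\le\|v\|_p^p/(K\ell)\le\gamma^pM/m$. Consequently,
$$\|v'\|_2^2\le\|v'\|_\infty^{r}\|v\|_p^p\le M(M/m)^{r/p},\qquad \gamma\|v'\|_1\le\gamma\|v'\|_\infty^{1-p}\|v\|_p^p\le M(M/m)^{(1-p)/p}.$$
Since $e=e'+v'$ and $\|v\|_2^2-\sum_j\sigma_j^2=\|v'\|_2^2$, the first two claims follow.

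For the third, $\sigma_1\le1$, and for $j\ge2$,
$$\sigma_j^p\le\ell^{p/2}\|v^j\|_\infty^p\le\ell^{-r/2}\|v^{j-1}\|_p^p\le m^{r/2}Q(v^{j-1}).$$
Summing over $j$ completes the proof. ∎

**Proof (of Lemma 6).** Fix $j$ and $\delta>0$. Since $\ell=o(n)$ and $\ell\log(d/n)=n/(2m)+o(n)$, (7) bounds the number of codewords of length $j$ by $\exp(jn/(2m)+o(n))$.

The vectors of a codeword are orthonormal. So, for a fixed codeword, the rows of $(z,Gu^1,\dots,Gu^j)$ are independent with law $\pi_j$. The set of laws at distance at least $\delta$ from $\mathcal K_j$ is closed and disjoint from $\mathcal K_j$. By compactness of sublevel sets, the infimum of $H(\cdot|\pi_j)$ over it is strictly larger than $j/(2m)$. The claim follows from (F4) and a union bound. ∎

**Proof (of Theorem 1).** *Step 1: reduction to a deterministic sequence.* Scale $\hat w$ to have smallest training margin one, which is possible with probability tending to one. Then $Q(\hat w)=\gamma^r\Gamma(\hat w)^{-p}$. By Lemma 4 and Definition 1, $(Q(\hat w)-V_*)_+\to0$ in probability.

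It suffices to show that every subsequence has a further subsequence along which the claimed limits hold almost surely. By a diagonal argument, choose one along which, almost surely:

- $\limsup Q(\hat w)\le V_*$ and $|z|_n\to1$;
- Lemma 3(1) holds eventually;
- $\Delta_{n,m}\to0$ for every $m$.

Fix such an outcome. Put
$$\kappa_n=1/\|\hat w\|_2,\qquad \beta_n=\kappa_n\langle\hat w,w^*\rangle,\qquad v_n=\kappa_n\hat w-\beta_nw^* .$$
Using (5) and $Q(w^*)\to0$, we have
$$\beta_n^2+\|v_n\|_2^2=1,\qquad\beta_nz+Gv_n\ge\kappa_n,\qquad Q(v_n)\le\kappa_n^pQ(\hat w)+o(1).\tag{8}$$
Hölder's inequality gives $\|v\|_1\le\|v\|_p^{p/r}\|v\|_2^{2(1-p)/r}$, so $\gamma\|v_n\|_1\le Q(v_n)^{1/r}$. Hence
$$\kappa_n\le|z|_n+3+3Q(v_n)^{1/r}=O(1+\kappa_n^{p/r}),$$
and $\kappa_n$ is bounded because $p<r$.

Pass to any subsequence along which $(\beta_n,\kappa_n,Q(\hat w))$ converges, say to $(\beta,\kappa,V)$. Then $V\le V_*$. Let $\sigma=\sqrt{1-\beta^2}$. We will prove
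$$\sigma>0\qquad\text{and}\qquad\psi(\beta/\sigma,\kappa/\sigma)^r\le(\kappa/\sigma)^pV.\tag{9}$$

*Step 2: a limiting law for each $m$.* Fix $m$, and apply Lemma 5 to $v_n$ with $M=\kappa^pV+1$. Along a further subsequence, the coefficients converge to limits $\sigma_1\ge\dots\ge\sigma_K$. Since $\Delta_{n,m}\to0$ and the sets $\mathcal K_j$ are compact, we may also assume that the empirical law of $(z,Gu^1,\dots,Gu^K)$ converges weakly to a law $\mu$ with $\mu_j\in\mathcal K_j$ for all $j$. In the notation of Lemma 1,
$$\mu_0=\pi_0,\qquad\sum_{i\le j}I_i\le j/m\quad\text{for all }j\le K.\tag{10}$$

By Lemma 3(1), the compression error satisfies $|Ge|_n\le3\epsilon_m$. Integrals of non-negative continuous functions are lower semicontinuous under weak convergence. So (8) and Lemma 5 give, under $\mu$,
$$\Big\|\Big(\kappa-\beta Z-\sum_j\sigma_jY_j\Big)_+\Big\|\le3\epsilon_m,\qquad0\le\sigma^2-\sum_j\sigma_j^2\le\epsilon_m,\tag{11}$$
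$$m^{-r/2}\sum_j\sigma_j^p\le\kappa^pV+m^{-r/2}.\tag{12}$$
If $\sigma=0$, then $|\beta|=1$, and (11) for all $m$ gives $\beta Z\ge\kappa\ge0$ almost surely. This is impossible because $Z$ takes both signs. Thus $\sigma>0$.

*Step 3: from laws to controls.* Apply Lemma 1 with $\lambda_j=\sigma_j/\sigma$, $J=\lfloor\sqrt m\rfloor$ and $h=1/(J+1)$. This is allowed, since monotonicity gives $\lambda_j^2\le1/j$. By concavity,
$$I_j^{r/2}\le m^{-r/2}\Big(1+\frac r2(mI_j-1)\Big).$$
By (10), the partial sums of $mI_j-1$ are non-positive. The weights $\lambda_j^p$ are non-negative and non-increasing, so summation by parts gives $\sum_j\lambda_j^p(mI_j-1)\le0$. With (12),
$$R^r\le m^{-r/2}\sum_j\lambda_j^p\le\sigma^{-p}\big(\kappa^pV+m^{-r/2}\big).$$
By (10) and (11), the deficit of the resulting control at $(\beta/\sigma,\kappa/\sigma)$ is at most
$$3\epsilon_m/\sigma+\sqrt{\epsilon_m}/\sigma+\sqrt{J/m}+h^{1-1/r}R .$$
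This tends to zero as $m\to\infty$. Lemma 2(1) now gives (9).

*Step 4: conclusion.* By (6) and (9), $\kappa>0$. Since $V\le V_*$, (9) and Lemma 2(3) force $V=V_*$ and $\beta/\sigma=b_*$. This holds for every limit point, and $\beta_n=\cos\angle(\hat w,w^*)$. Both claims follow. ∎

**Proof (of Theorem 2).** Let $\tau=1-p/r$, so that $\tau\asymp1-p$, and $\tau\ge1/2$ exactly when $p\le2/3$. The pair $(b_*,\kappa_*)$ minimizes $\psi(b,\kappa)/\kappa^{1-\tau}$. Under label flips, $\mathbb P(Z\le-1)\ge c\eta$. The density of $Z$ is at most one everywhere, and at least $c$ on $(0,1]$.

*Step 1: preliminary estimates.* Let $b,\kappa\ge0$ and $k=1+\kappa$. Restrict the left side of (3) to the events $\{Z\le-1,\ B_1\le0\}$ and $\{0<Z\le k/(2b+2k),\ B_1\le-1\}$. This gives
$$\psi(b,\kappa)^2\ge c\Big(\eta b^2+\frac{k^3}{b+k}\Big).\tag{13}$$

Splitting according to the sign of $Z$ in the same way gives $\|(1-\beta Z)_+\|^2\asymp\eta\beta^2+1/(1+\beta)$ for $\beta\ge0$. Let $A=\min_{\beta\ge0}\|(1-\beta Z)_+\|$, attained at $\beta_0$. Then $A^2\asymp\eta^{1/3}$ and $1+\beta_0\asymp\eta^{-1/3}$. Since $\eta\le1/4$, we have $c\le\mathbb EZ\le1$, and so
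$$1-\beta_0\le A\le\sqrt{1-(\mathbb EZ)^2}\le1-c.\tag{14}$$
In particular, $\beta_0\asymp\eta^{-1/3}$.

Finally, let $g(x)=\mathbb E(x-B_1)_+^2-x_+^2$. For $x\ge0$ we have $g(x)=1-\mathbb E(B_1-x)_+^2\in[1/2,1]$. For $x<0$, the function $g$ is positive, increasing, and at most $Ce^x$. Thus
$$c\,\mathbb 1(x\ge-1)\le g(x)\le C\min(1,e^x).\tag{15}$$

*Step 2: an upper bound on the optimum.* We claim that, for an absolute constant $C_1$,
$$\min_{b,\kappa}\ \psi(b,\kappa)/\kappa^{1-\tau}\le Ae^{C_1\tau}\tau^{-\tau/2}.\tag{16}$$

If $\tau\ge1/2$, take $\kappa=1$ and $b=\eta^{-1/3}$. We have $-\log\Phi(x)\le C(1+x^2)$ for all $x$, and $-\log\Phi(x)\le Ce^{-x}$ for $x\ge-1$. So (3) gives $\psi^2\le C(\eta b^2+1/b)\le CA^2$, which implies (16).

If $\tau<1/2$, take $\kappa=\tau^{-1/2}$ and $b=\beta_0\kappa$, and let $X=(\kappa-bZ-B_1)_+$. By Itô's formula,
$$X=\mathbb E[X|Z]+\int_0^1h_u\,dB_u,\qquad h_u=-\mathbb P(X>0\mid\mathcal F_u),$$
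and $\|h_u\|^2\le\mathbb P(X>0)$. Define
$$a_t=\tfrac13(1-t)^{-2/3}\Big(\mathbb E[X|Z]+\int_0^t(1-u)^{-1/3}h_u\,dB_u\Big).$$
By the stochastic Fubini theorem $\int a=X$, so $a$ is feasible. The bracket has squared norm at most $\|X\|^2+3\mathbb P(X>0)$. By (15) and $\Phi(x)\le C\min(1,e^x)$, this is at most
$$A^2\kappa^2+C\,\mathbb E\min(1,e^{\kappa-bZ})\le A^2\kappa^2+C\Big(\eta+\frac{\kappa+1}b\Big)\le A^2\kappa^2(1+C\tau).$$
The $r$-th power of the prefactor has integral $3^{1-r}/(3-2r)\le e^{C\tau}$, since $r<4/3$. Therefore $\psi(b,\kappa)\le A\kappa e^{C\tau}$, which gives (16).

*Step 3: locating the minimizer.* Write $(b,\kappa)=(b_*,\kappa_*)$, $k=1+\kappa$ and $\omega=e^{C_1}/(\kappa\sqrt\tau)$. By (16),
$$\psi(b,\kappa)\le A\kappa\,\omega^\tau .\tag{17}$$
Since $\kappa^{1-\tau}\le k$ and $\tau^{-\tau/2}\le2$, (16) also gives $\psi^2\le C\eta^{1/3}k^2$. Comparing this with both terms of (13), we find
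$$b+k\asymp k\,\eta^{-1/3}.\tag{18}$$
Now (3), (15) and (18) yield
$$\psi(b,\kappa)^2\ge A^2\kappa^2+c\,\mathbb P(bZ\le k)\ge A^2\kappa^2+\frac{ck}{b+k}\ge A^2\kappa^2(1+c\tau\omega^2).$$
Together with (17), this shows $1+c\tau\omega^2\le\omega^{2\tau}$. Hence $\omega>1$, that is, $\kappa\le C\tau^{-1/2}$. If $\tau\le1/2$, then $\omega^{2\tau}\le1+2\tau\omega$, so also $\omega\le C$. In both cases,
$$k\asymp\tau^{-1/2}.\tag{19}$$

It remains to compare $k$ with $1+b$. If $\tau$ is below a small absolute constant, then (3), (14) and (17) give
$$\kappa-b\le\psi(b,\kappa)\le A\kappa\,\omega^\tau\le(1-c)\kappa,$$
so $b\ge c\kappa$. Otherwise $k\le C$ by (19). Thus $k\le C(1+b)$ in either case. From (18) and (19), $1+b\asymp b+k\asymp\tau^{-1/2}\eta^{-1/3}$. Since $\operatorname{arccot}b\asymp1/(1+b)$ for $b\ge0$, the bounds on $\theta_*$ follow. The statement about the risk follows from (2) with $p=2/L\le2/3$. ∎

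**Proof (of Theorem 3).** Let $\mathcal L(b,\kappa)=-2\mathbb E\log\Phi(bZ-\kappa)$. It is continuous, increasing in $\kappa$, and strictly convex in $b$.

Take $p_m\to0$ and $r_m=2-p_m$. Let $(b_m,\kappa_m)$ be the minimizers of (4), with optimal controls $a^m$ of norm $\psi_m$. By optimality and (3), for all $b'$ and all $\kappa'>0$,
$$\psi_m\le(\kappa_m/\kappa')^{p_m/r_m}\sqrt{\mathcal L(b',\kappa')}.$$
Together with (6), this shows that $(b_m,\kappa_m)$ is bounded. Letting $m\to\infty$ and then $\kappa'\to0$ gives
$$\limsup_m\psi_m^2\le\inf_{b'}\mathcal L(b',0).$$

Consider any subsequence along which $(b_m,\kappa_m)\to(b,\kappa)$. The norms $\|\cdot\|_{(q)}$ increase with $q$, so a further subsequence of $a^m$ converges weakly in $L^{3/2}([0,1];L^2)$. Its limit $a$ is adapted and feasible at $(b,\kappa)$. For $q\in[3/2,2)$, the functional $\|\cdot\|_{(q)}$ is convex and lower semicontinuous on that space by Fatou's lemma, hence weakly lower semicontinuous. So $\|a\|_{(q)}\le\limsup_m\psi_m$. Letting $q\uparrow2$, we obtain
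$$\mathbb E\int_0^1a_t^2\,dt\le\inf_{b'}\mathcal L(b',0).$$

Given $Z$, the process $B+\int_0^\cdot a_t\,dt$ almost surely ends at or above $\kappa-bZ$. This event has Wiener measure $\Phi(bZ-\kappa)$. So the conditional law of the process has relative entropy at least $-\log\Phi(bZ-\kappa)$. Applying (F5) conditionally on $Z$,
$$\mathcal L(b,0)\le\mathcal L(b,\kappa)\le\mathbb E\int_0^1a_t^2\,dt\le\inf_{b'}\mathcal L(b',0).$$
Thus every limit point $b$ is the unique minimizer of $\mathcal L(\cdot,0)$. ∎
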